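# A short convergence proof for the proximal-projection bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the principal convergence theorem for Kiwiel's proximal-projection bundle method. The method minimizes a finite convex function over a closed convex subset of $\mathbb R^n$, using lower linearizations whose errors are at most $\epsilon_f$. Its prox centers are asymptotically $\epsilon_f$-optimal. If the optimal value is finite, its optimality measure, recorded whenever the subproblems are solved, takes arbitrarily small values. The proof rests on one quadratic identity for affine functions and one argument by contradiction, which also covers runs that cycle in the stepsize correction. The original boundedness assumption on the model subgradients is not needed.

**Key words.** nondifferentiable optimization, convex programming, proximal bundle methods, inexact oracles, alternating linearization

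**AMS subject classifications.** 65K05, 90C25

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, and let $C\subset\mathbb R^n$ be nonempty, closed, and convex. The problem is to find

$$f_*:=\inf\{f(u):u\in C\}, \tag{1.1}$$

where the infimum may be unattained or equal to $-\infty$. The function $f$ is known only through an oracle. When called at a point $u^k\in C$, the oracle returns an affine function $f_k$, with gradient $g^k$, such that

$$f_k\le f\quad\text{and}\quad f_k(u^k)\ge f(u^k)-\epsilon_f. \tag{1.2}$$

The tolerance $\epsilon_f\ge0$ is fixed, but need not be known.

The proximal-projection method of Kiwiel [Kiw06a] replaces the usual bundle subproblem by an unconstrained proximal step followed by a projection onto $C$. It combines the method of [Kiw99] with the treatment of evaluation errors from [Kiw06b]. The principal result [Kiw06a, Thm. 3.5] says that the prox centers are asymptotically $\epsilon_f$-optimal and that, if $f_*>-\infty$, an optimality measure $V_k$ has lower limit zero. The second assertion is what gives primal solutions in Lagrangian relaxation.

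The proof in [Kiw06a] classifies runs by their asymptotic behavior. Its hardest part concerns an infinite series of null steps. There two interlaced sequences of subproblem values are shown to have a common limit, the two sequences of subproblem solutions are shown to approach each other, and a model error is split into several terms that are estimated in turn. This argument assumes that the model subgradients are bounded whenever the trial points are [Kiw06a, (3.1)], a condition that is then checked for each class of models.

Later work includes an extension to sums of two convex functions [Kiw11] and a general theory of inexact oracles, formulated for unconstrained problems [OSL14]. The null-step estimates of [DuR17, DiG23, LiZ26] are concise, but they concern exact oracles and bundle subproblems that are solved exactly.

This paper proves the whole of [Kiw06a, Thm. 3.5], without the assumption on model subgradients. There are two simplifications. First, the null-step analysis reduces to one inequality, obtained by using the same identity three times. It involves no passage to a limit and no estimate of the distance between subproblem solutions. Second, we assume from the outset that $V_k$ stays away from zero. Late descent steps then reduce the norm of the center, so the centers are bounded. This leaves room for only finitely many descent steps and stepsize corrections, and the null-step inequality gives a contradiction.

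The ingredients have precedents. Testing a subproblem with a convex combination of the aggregate and newest linearizations is classical [Kiw83], and is used for alternating linearization in [KRR99]. Our merit function is a dual objective of the bundle subproblem. Its blockwise optimization appears in [HeK02] and [Kiw06a, Rem. 5.6(i)], and its value $w_k$ appears in [Kiw06a, sect. 4.3]. Monitoring the distance from the centers to a fixed point is standard [CoL93], [Kiw06b]. Controlling possibly unbounded multipliers through their square-summable increments goes back to the analysis of Dykstra's algorithm [BoD86]; see [Pan17, Pan18] for versions involving general convex functions and cutting planes. Our contribution is to assemble these ideas into a short proof for the inexact two-step method.

Section 2 recalls the method and its elementary properties. Section 3 proves convergence.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $P_C$ for the projection onto $C$. Only three textbook facts [HUL93] are used without proof:

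- A finite convex function on $\mathbb R^n$ is continuous.
- If $x$ minimizes $\phi+q$, where $\phi$ is finite convex and $q$ is differentiable convex, then $-\nabla q(x)\in\partial\phi(x)$.
- $\langle y-P_C(y),u-P_C(y)\rangle\le0$ for all $y\in\mathbb R^n$ and $u\in C$.

## 2. The proximal-projection bundle method

The method keeps a *center* $\hat u^k\in C$, its oracle value $f_{\hat u}^k$, and a *stepsize* $t_k$. It also keeps two affine functions: $\bar f_k$ linearizes a model of $f$, and $\bar\imath_C^k$ linearizes the indicator function of $C$. The following is [Kiw06a, Alg. 2.1], with the counter of descent steps omitted and the stepsize indicator written as a flag.

**ALGORITHM 2.1.**

*Step 0 (initialization).* Take $u^1\in C$, $\kappa\in(0,1)$, and $t_1\ge t_{\min}>0$. Obtain $f_1$ from the oracle. Put $\hat u^1:=u^1$, $f_{\hat u}^1:=f_1(u^1)$, $\bar f_0:=f_1$, $\bar\imath_C^0:=0$, $p_C^0:=0$, and $k:=1$. The flag is off.

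*Step 1 (model).* Take a convex function $\check f_k:\mathbb R^n\to\mathbb R$ with

$$\max\{\bar f_{k-1},f_k\}\le\check f_k\ \text{ on }\mathbb R^n,\qquad \check f_k\le f\ \text{ on }C. \tag{2.1}$$

*Step 2 (proximal step).* Let $\check u^{k+1}$ minimize $\check f_k+\bar\imath_C^{k-1}+\frac1{2t_k}|\cdot-\hat u^k|^2$ over $\mathbb R^n$, and put

$$p_f^k:=\frac{\hat u^k-\check u^{k+1}}{t_k}-p_C^{k-1},\qquad \bar f_k:=\check f_k(\check u^{k+1})+\langle p_f^k,\cdot-\check u^{k+1}\rangle. \tag{2.2}$$

*Step 3 (projection).* Put $u^{k+1}:=P_C(\hat u^k-t_kp_f^k)$ and

$$p^k:=\frac{\hat u^k-u^{k+1}}{t_k},\qquad p_C^k:=p^k-p_f^k,\qquad \bar\imath_C^k:=\langle p_C^k,\cdot-u^{k+1}\rangle, \tag{2.3}$$

$$v_k:=f_{\hat u}^k-\bar f_k(u^{k+1}),\qquad \epsilon_k:=v_k-t_k|p^k|^2. \tag{2.4}$$

*Step 4 (termination).* Stop if $\max\{|p^k|,\epsilon_k\}=0$.

*Step 5 (correction).* If $v_k<-\epsilon_k$, multiply $t_k$ by $10$, turn the flag on, and return to Step 2.

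*Step 6 (descent test).* Obtain $f_{k+1}$ from the oracle at $u^{k+1}$. If $f_{k+1}(u^{k+1})\le f_{\hat u}^k-\kappa v_k$, make a *descent step*: put $\hat u^{k+1}:=u^{k+1}$ and $f_{\hat u}^{k+1}:=f_{k+1}(u^{k+1})$, and turn the flag off. Otherwise make a *null step*: put $\hat u^{k+1}:=\hat u^k$ and $f_{\hat u}^{k+1}:=f_{\hat u}^k$.

*Step 7 (next stepsize).* After a descent step, take $t_{k+1}\ge t_k$. After a null step, take $t_{k+1}:=t_k$ if the flag is on, and $t_{k+1}\in[t_{\min},t_k]$ if it is off.

*Step 8 (loop).* Replace $k$ by $k+1$ and return to Step 1.

We call one execution of Steps 2 and 3 a *pass*. Because of Step 5, an iteration may contain several passes. With each pass we associate

$$\bar f_C^k:=\bar f_k+\bar\imath_C^k,\qquad V_k:=\max\{|p^k|,\ \epsilon_k+\langle p^k,\hat u^k\rangle\},\qquad w_k:=\epsilon_k+\tfrac{t_k}2|p^k|^2. \tag{2.5}$$

Note that Step 4 stops the method exactly when $V_k=0$, and that $t_k\ge t_{\min}$ always. Since $2w_k=v_k+\epsilon_k$, a correction occurs only if $w_k<0$. At Step 6 we have $w_k\ge0$, so (2.4) gives

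$$v_k\ge\max\{\tfrac{t_k}2|p^k|^2,\ \epsilon_k\}\ge0\quad\text{at Step 6}. \tag{2.6}$$

In particular, $\{f_{\hat u}^k\}$ is nonincreasing. Moreover, by (1.2),

$$f(\hat u^k)-\epsilon_f\le f_{\hat u}^k\le f(\hat u^k). \tag{2.7}$$

**LEMMA 2.2.** (i) *On every pass, $\bar f_k\le\check f_k$ on $\mathbb R^n$ and $\bar\imath_C^k\le0$ on $C$.*

(ii) *On every pass,*

$$\bar f_C^k=f_{\hat u}^k-\epsilon_k+\langle p^k,\cdot-\hat u^k\rangle\le f\quad\text{on }C. \tag{2.8}$$

*Consequently, $\epsilon_k\ge-\epsilon_f$ and*

$$f_{\hat u}^k\le f(u)+V_k(1+|u|)\quad\text{for all }u\in C. \tag{2.9}$$

(iii) *If $\{u^k\}$ is bounded, then so is $\{g^k\}$.*

*Proof.* (i) The optimality condition of Step 2 is $p_f^k\in\partial\check f_k(\check u^{k+1})$. The second claim is the projection inequality for $y=\hat u^k-t_kp_f^k$, since $y-u^{k+1}=t_kp_C^k$.

(ii) The two affine functions in (2.8) have the same gradient $p^k$ and the same value $f_{\hat u}^k-v_k$ at $u^{k+1}$. The inequality follows from (i) and (2.1). Evaluating it at $\hat u^k$ and using (2.7) gives $\epsilon_k\ge-\epsilon_f$. Evaluating it at $u$ and using the Cauchy–Schwarz inequality gives (2.9).

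(iii) If $g^k\ne0$, then (1.2) yields $|g^k|\le f(u^k+g^k/|g^k|)-f(u^k)+\epsilon_f$. The right side is bounded because $f$ is continuous. ∎

## 3. Convergence

We first measure the progress made by a null step.

**LEMMA 3.1.** *Suppose iteration $k$ ends with a null step. Let the index $k$ refer to its last pass, and $k+1$ to the next pass. Then, for every $\lambda\in[0,1]$,*

$$w_{k+1}+\tfrac{t_{k+1}}2|p_C^{k+1}-p_C^k|^2\le w_k-\lambda(1-\kappa)v_k+\lambda^2\,\tfrac{t_k}2|g^{k+1}-p_f^k|^2. \tag{3.1}$$

*Proof.* For $j\in\{k,k+1\}$ and an affine function $a$, define

$$W_j(a):=f_{\hat u}^j-a(\hat u^j)+\tfrac{t_j}2|\nabla a|^2.$$

Then $W_j(\bar f_C^j)=w_j$ by (2.8). Also $W_{k+1}\le W_k$, because a null step keeps the center and its value, and $t_{k+1}\le t_k$. Expanding the square shows that, for all affine $a$ and $h$,

$$W_j(a+h)=W_j(a)-h(x)+\tfrac{t_j}2|\nabla h|^2,\quad\text{where }x:=\hat u^j-t_j\nabla a. \tag{3.2}$$

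Let $\ell:=(1-\lambda)\bar f_k+\lambda f_{k+1}$, so that $\ell\le\check f_{k+1}$ by (2.1). We apply (3.2) three times, with the points $x$ given by (2.2) and (2.3):

| $j$ | $a$ | $h$ | $x$ | $h(x)$ |
|---|---|---|---|---|
| $k+1$ | $\bar f_{k+1}+\bar\imath_C^{k+1}$ | $\bar\imath_C^k-\bar\imath_C^{k+1}$ | $u^{k+2}$ | $\bar\imath_C^k(x)\le0$ |
| $k+1$ | $\bar f_{k+1}+\bar\imath_C^k$ | $\ell-\bar f_{k+1}$ | $\check u^{k+2}$ | $\ell(x)-\check f_{k+1}(x)\le0$ |
| $k$ | $\bar f_k+\bar\imath_C^k$ | $\lambda(f_{k+1}-\bar f_k)$ | $u^{k+1}$ | $\ge\lambda(1-\kappa)v_k$ |

The first row uses Lemma 2.2(i). The last uses $\bar f_k(u^{k+1})=f_{\hat u}^k-v_k$ and the failed descent test $f_{k+1}(u^{k+1})>f_{\hat u}^k-\kappa v_k$. Taking the rows in order, we obtain

$$\begin{aligned}
w_{k+1}+\tfrac{t_{k+1}}2|p_C^{k+1}-p_C^k|^2&\le W_{k+1}(\bar f_{k+1}+\bar\imath_C^k)\\
&\le W_{k+1}(\ell+\bar\imath_C^k)\le W_k(\ell+\bar\imath_C^k)\\
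&\le w_k-\lambda(1-\kappa)v_k+\lambda^2\,\tfrac{t_k}2|g^{k+1}-p_f^k|^2.\qquad∎
\end{aligned}$$

The next lemma applies to every run, including one that cycles forever between Steps 2 and 5.

**LEMMA 3.2.** *If $\{f_{\hat u}^k\}$ is bounded below, then the infimum of $V_k$ over all passes is zero.*

*Proof.* Suppose that $V_k\ge\delta>0$ on every pass, so that the method never stops. Let $D$ be the set of iterations that end with a descent step. Each of them lowers $f_{\hat u}^k$ by at least $\kappa v_k\ge0$, so $\sum_{k\in D}v_k<\infty$.

(a) *The centers are bounded.* By (2.6) and $t_k\ge t_{\min}$, all but finitely many $k\in D$ satisfy $v_k<\delta$ and $|p^k|<\delta$. For such $k$,

$$v_k<\delta\le V_k=\epsilon_k+\langle p^k,\hat u^k\rangle=v_k+\langle p^k,u^{k+1}\rangle.$$

Thus $\langle p^k,u^{k+1}\rangle>0$, and $|\hat u^{k+1}|=|u^{k+1}|<|u^{k+1}+t_kp^k|=|\hat u^k|$. Since null steps keep the center, there is an $R$ with $|\hat u^k|\le R$ for all $k$. By the definition of $V_k$,

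$$\max\{|p^k|,\epsilon_k\}\ge c:=\delta/(1+R)\quad\text{on every pass}. \tag{3.3}$$

(b) *Descent steps and corrections are finite in number.* At Step 6, (2.6) and (3.3) give $v_k\ge\nu:=\min\{t_{\min}c^2/2,\,c\}>0$. Hence $D$ is finite.

At a correction, $w_k<0$. Then $\epsilon_k<0$, so $|p^k|\ge c$ by (3.3), and $t_kc^2/2<-\epsilon_k\le\epsilon_f$. Corrections therefore occur only at stepsizes below $2\epsilon_f/c^2$. Once descent steps have ceased, a correction turns the flag on for good, and the stepsize never decreases again. As each correction multiplies it by $10$, only finitely many can occur.

(c) *The remaining null steps are impossible.* By (b), each iteration from some $\bar k$ on consists of one pass and a null step. For $k\ge\bar k$ we have $w_k\ge0$ and $t_{\min}\le t_k\le t_{\bar k}$.

Take $\lambda=0$ in (3.1). It gives $w_k\le w_{\bar k}$, and so $\frac{t_k}2|p^k|^2=w_k-\epsilon_k\le w_{\bar k}+\epsilon_f$. Hence $\{p^k\}$ and $\{u^{k+1}\}$ are bounded, and so is $\{g^{k+1}\}$ by Lemma 2.2(iii). Summing the same inequalities and using the Cauchy–Schwarz inequality, we also get

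$$|p_C^k-p_C^{\bar k}|^2\le k\sum_{j\ge\bar k}|p_C^{j+1}-p_C^j|^2\le2kw_{\bar k}/t_{\min}.$$

Put $\gamma:=(1-\kappa)\nu$. Since $p_f^k=p^k-p_C^k$, there is an $M\ge\gamma$ such that $t_k|g^{k+1}-p_f^k|^2\le Mk$ for all $k\ge\bar k$. Now (3.1) with $\lambda=\gamma/(Mk)$ yields

$$w_{k+1}\le w_k-\frac{\gamma^2}{2Mk}\qquad(k\ge\bar k).$$

The harmonic series diverges, which contradicts $w_k\ge0$. ∎

The main theorem follows at once. If the method stops or cycles within one iteration, we continue the sequences $\{\hat u^k\}$ and $\{f_{\hat u}^k\}$ by their last values.

**THEOREM 3.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, let $C$ be nonempty, closed, and convex, and let the oracle satisfy (1.2). Every run of Algorithm 2.1 has the following properties.*

(i) *$f_{\hat u}^k\downarrow f_{\hat u}^\infty\le f_*$. If $f_*>-\infty$, then either the method stops with $V_k=0$, or $\liminf V_k=0$ along the sequence of passes.*

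(ii) *$f_*\le\liminf_kf(\hat u^k)\le\limsup_kf(\hat u^k)\le f_{\hat u}^\infty+\epsilon_f$.*

*Proof.* The nonincreasing sequence $\{f_{\hat u}^k\}$ has a limit $f_{\hat u}^\infty\ge-\infty$. Assertion (ii) follows from $\hat u^k\in C$ and (2.7).

If $f_{\hat u}^\infty=-\infty$, then $f_*=-\infty$ by (ii), and (i) holds. Otherwise Lemma 3.2 gives $\inf V_k=0$. By (2.9), $f_{\hat u}^\infty\le f(u)$ for every $u\in C$, that is, $f_{\hat u}^\infty\le f_*$. Finally, if the method does not stop, then there are infinitely many passes and $V_k>0$ on each. Hence $\inf V_k=0$ means $\liminf V_k=0$. ∎

*Remark* 3.4. (i) The assumption [Kiw06a, (3.1)] would only shorten part (c) above. With $\{p_f^k\}$ bounded, $Mk$ can be replaced by $M$, and each null step lowers $w_k$ by a fixed amount.

(ii) The relaxations of [Kiw06a, Rem. 3.6] remain available. The first inequality of (2.1) is used only after null steps. Finiteness of $f$ outside $C$ is used only for Lemma 2.2(iii), which also holds whenever the oracle's gradients are locally bounded on $C$.

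As in [Kiw06a, Lem. 3.1], the lower limit in Theorem 3.3(i) includes the passes that end in a correction. The following example shows that they cannot be left out.

*Example* 3.5. Let $C=\mathbb R$, $f(u)=1+\max\{0,-u\}$, $\epsilon_f=2$, $u^1=0$, $\kappa=1/2$, and $t_1=t_{\min}=1$. With $s_k:=10^{(k-1)/2}$, let the oracle return $f_1(u)=-u$ and $f_k(u)=1-u/s_k$ for $k\ge2$. Choose

$$\check f_k(u):=\max\{1-u/s_k,\ -1-u/(2s_k),\ \bar f_{k-1}(u)\}.$$

We check by induction that iteration $k$ starts with $\hat u^k=0$, $f_{\hat u}^k=0$, and $t_k=s_k^2$, and ends with $\bar f_k(u)=-1-u/(2s_k)$. All the affine functions involved minorize $f$, and $p_C^k=0$ throughout.

On the first pass, $u^{k+1}=s_k$ and only the first piece of $\check f_k$ is active. Then $v_k=0$, $\epsilon_k=-1$, and $V_k=1/s_k$, so the stepsize is corrected to $s_{k+1}^2$.

On the second pass, $u^{k+1}=5s_k$ and only the second piece is active. Then $v_k=7/2$ and $\epsilon_k=V_k=1$. The oracle value $1-5/\sqrt{10}$ satisfies (1.2) and exceeds $-\kappa v_k=-7/4$, so a null step follows.

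Thus $V_k=1$ whenever Step 6 is reached, while $V_k\to0$ along the passes that end in a correction.
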